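# Can an Arm Lose by Doing Better? Non-Monotonicity of the Minimax-Regret Rule for the Best-Population Selection Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the minimax-regret (MMR) rule for selecting the best of $J$ Gaussian arms is monotone: does a selected arm stay selected when its own estimate rises? It does with two arms, and it does when all pairwise differences have the same variance. We prove that, for every $J\ge3$, every sufficiently small departure from the latter case destroys monotonicity. On an open set of data, an arm leads all others by as many standard errors as we like, is selected, and is dropped when its estimate rises slightly. With independent arms, it is dropped in favor of a noisier arm. We also locate the first violation and find the exact exponential order of the regret lost by requiring monotonicity. This loss is positive, but smaller than every power of the departure from equal variances.

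## 1 Introduction

A decision-maker (DM) who has run a multi-arm randomized trial must turn a vector of estimates into one choice. Joo (2025) studies the MMR solution of this problem for Gaussian estimates with an arbitrary covariance matrix. He proposes applying the rule with an estimated covariance matrix, and concludes from numerical examples that it asks for more evidence from noisy arms. Before writing such a rule into a protocol, one would want to know that it is *monotone*. Otherwise the sponsor of a treatment could gain by understating its performance.

We show that the exact MMR rule fails this requirement. The failure occurs for every number of arms above two and for every covariance matrix near the equal-variance case, apart from that case itself. This is the situation of a large balanced trial with homoskedastic outcomes, whose estimated variances are close but unequal. The rule does not merely misorder close competitors. It abandons an arm with an arbitrarily large lead. With independent arms, it turns to a noisier one, so the penalty on high variance is not a global feature of the rule.

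We also determine what the failure is worth. If the variances differ by order $\varepsilon$, the rule is monotone out to an explicit radius $r_\Sigma$ of order $1/\varepsilon$, and first fails there. Requiring monotonicity raises the minimax regret by $\exp\{-(1+o(1))r_\Sigma^2/2\}$. Exact optimality and monotonicity are thus incompatible, but a DM gives up very little by insisting on the latter.

The proof has two parts. We first show that the decision boundaries generated by the main part of the least-favorable prior are tilted, so that nature must add remote states. We then show that, where these states take over the posterior, they agree that a particular arm is the worst contender. Even a large lead does not save that arm.

### 1.1 Related Literature

With two arms the problem is one-dimensional. Monotone rules are then essentially complete (Karlin and Rubin, 1956), and the empirical success (ES) rule, which picks the largest estimate, is MMR (Tetenov, 2012). For equal variances, the optimality of ES goes back to Bahadur and Goodman (1952), and its worst-case configuration to Somerville (1954). Gupta and Miescke (1986) and Masten (2023) study selection with unequal precision. Our notion of monotonicity is the own-coordinate half of the definition of a "just" rule in Gupta and Nagel (1971).

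The closest work is Joo (2025). Its Theorem 2.1(ii) asserts that some least-favorable prior has at most $J$ support points. The argument there counts support points in the game without data, and the conclusion fails for the covariance matrices considered here (Corollary 3.3). We therefore prove the facts about least-favorable priors that we need.

Other surprising prescriptions of minimax regret are known. Stoye (2009) and Lim and Park (2026) discuss a two-arm rule that overrides strong evidence when samples are very unbalanced. That rule is still monotone in each arm's successes. Guggenberger and Huang (2025) remark on a prescription, for binary outcomes, that chooses the treatment with fewer successes. Li and Dong (2026) impose monotonicity as a constraint in an MMR testing problem. We know of no earlier result showing that the Gaussian selection problem can have no monotone MMR rule, or measuring the cost of the constraint.

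Section 2 describes the least-favorable prior near equal variances. Section 3 states the main results, and Section 4 concludes. All proofs are in the Appendix.

## 2 The Selection Problem Near Equal Variances

### 2.1 Setup

Let $\mathcal J=\{1,\dots,J\}$ with $J\ge3$. The DM observes $X\sim\mathcal N(\theta,\Sigma)$, where $\Sigma$ is known and positive definite and $\theta\in\mathbb R^J$ is unknown. A rule $\phi$ maps the data measurably to selection probabilities. Its loss and regret are
$$L_\phi=\max_k\theta_k-\sum_j\theta_j\phi_j(X),\qquad R(\theta,\phi)=E_\theta L_\phi .$$
The rule is *monotone* if $\phi_i(x+te_i)\ge\phi_i(x)$ for every $i$, every $t>0$ and almost every $x$. Let $V_\Sigma=\inf_\phi\sup_\theta R(\theta,\phi)$. Let $V_\Sigma^{\rm mon}$ be the same infimum over monotone rules, randomized ones included.

Let $\Pi$ be the orthogonal projection onto $H=\{x:\sum_jx_j=0\}$. Following Hunt and Stein, average a rule over the shifts $x+u\mathbf 1$, $|u|\le n$, and take a weak\* limit as $n\to\infty$. The result depends only on $\Pi x$, has no larger maximal regret, and is monotone if the original rule was. We therefore work on $H$, with the data $\Pi X$.

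Choose units in which the average of $\operatorname{Var}(X_i-X_j)$ over pairs is 2, and put
$$\varepsilon=\max_{i\ne j}\big|\operatorname{Var}(X_i-X_j)-2\big|.$$
There is a unique representation
$$\Pi\Sigma\Pi=\Pi\,(I+\operatorname{diag}(s)+F)\,\Pi,$$
where $s\in H$ and $F$ is symmetric with zero diagonal and zero row sums. Indeed, the equations $\operatorname{Var}(X_i-X_j)-2=s_i+s_j-2F_{ij}$ determine $s$ and $F$, and give $|s|+|F|\asymp\varepsilon$. Independent arms have $F=0$ and variances $1+s_j$.

### 2.2 Rules That Give Each Arm a Bonus

For $S\subset\mathcal J$ and a vector $a$, consider the rule that maximizes $X_j+a_j$ over $j\in S$. Let $G_S(\theta,a)$ be its regret in the problem with arms $S$ and identity covariance. Put
$$U_S(a)=\sup_\theta G_S(\theta,a),\qquad v_{|S|}=U_S(0).$$
Let $A(\Delta)$ be the probability that ES misses arm 1 when $X\sim\mathcal N(\Delta e_1,I_J)$. Let $\lambda>0$ maximize $\Delta A(\Delta)$.

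**Lemma 2.1 (Worst Cases of Bonus Rules).**

(i) *$U_S$ is finite and convex, and $U_S\le U_{S'}$ for $S\subset S'$.*

(ii) *$v_1<v_2<\dots<v_J$. When $\varepsilon=0$, ES is the unique MMR rule, and its regret on $H$ is maximized exactly at the $J$ points $\lambda\Pi e_k$.*

(iii) *If $\theta$ maximizes $G_S(\cdot,a)$ and $U_S(a)>v_{|S|}$, then every arm with the largest bonus in $S$ has the smallest mean in $S$.*

*Proof.* See Appendix B.1.

### 2.3 Nature's Least-Favorable Prior

**Lemma 2.2 (Core and Remote Part).** *For small $\varepsilon$, a least-favorable prior $\pi$ on $H$ exists. The rule $\delta$ that selects an arm with the largest posterior mean is the almost everywhere unique MMR rule. Its regret equals $V_\Sigma$ on the support of $\pi$.*

*As $\varepsilon\to0$, we have $V_\Sigma\to v_J$, and every least-favorable prior splits as $\pi=\pi^0+\rho$. The core $\pi^0$ has $J$ atoms $\theta^k\to\lambda\Pi e_k$, with masses $w_k\to1/J$. The remote part $\rho$ is zero or has support whose distance from the origin tends to infinity.*

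*Proof.* See Appendix B.2.

The core will turn out to be very close to the following prior.

**Proposition 2.3 (Response of the $J$-Point Prior to the Covariance).** *For small $\varepsilon$, the Bayes risk, as a function of $J$-point priors, has a unique stationary point near the uniform prior on the points $\lambda\Pi e_k$. Its atoms are*
$$\lambda\Pi\big(e_k+\zeta s_ke_k+\gamma s+\zeta'Fe_k\big)+O(\varepsilon^2).\tag{2.1}$$
*The constants depend only on $J$, and $\zeta<1$ and $\zeta'<1$. For $J=3$ we have $F=0$ and set $\zeta'=0$.*

*Proof.* See Appendix B.3.

If $\zeta$ and $\zeta'$ were 1, the Bayes boundaries would be asymptotically parallel to those of ES. Since they are not, the Bayes rule behaves far from the origin like a bonus rule whose bonus grows with the data:
$$a_\Sigma(x)=-\big[(1-\zeta)\operatorname{diag}(s)+(1-\zeta')F\big]x,\qquad x\in H.$$

## 3 Non-Monotonicity of the MMR Rule

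### 3.1 A Leading Arm Can Lose by Improving

**Theorem 3.1 (Failure of Monotonicity).** *Fix $J\ge3$, $M>0$ and $t>0$. There is $\varepsilon_0>0$ such that, whenever $0<\varepsilon<\varepsilon_0$, there are an arm $i$ and a nonempty open set of data $x$ on which the following hold.*

(i) *Arm $i$ leads by more than $M$: $x_i>x_j+M$ for all $j\ne i$.*

(ii) *The MMR rule $\delta$ selects arm $i$ at $x$.*

(iii) *It does not select arm $i$ at $x+te_i$.*

(iv) *If the arms are independent, the arm selected at $x+te_i$ has a strictly larger variance than arm $i$.*

*Proof.* See Appendix B.4.

### 3.2 The First Violation and the Price of Monotonicity

Let $S(x)$ be the set of largest coordinates of $x$, and define
$$r_\Sigma=\inf\big\{|x|:\ x\in H\setminus\{0\},\ U_{S(x)}(a_\Sigma(x))\ge v_J\big\}.$$
At this radius, the bonus first makes a comparison among some of the arms as costly as the original problem. The definition involves only the equal-variance quantities $U_S$, $v_J$, $\zeta$, $\zeta'$ and the perturbation $(s,F)$.

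**Theorem 3.2 (Location and Price).** *As $\varepsilon\downarrow0$, the following hold.*

(i) *$r_\Sigma\asymp1/\varepsilon$, and the set in Theorem 3.1 can be chosen with $|\Pi x|=(1+o(1))r_\Sigma$.*

(ii) *For each fixed $b>0$, $\delta$ eventually agrees with a monotone rule on $\{|\Pi x|\le(1-b)r_\Sigma\}$.*

(iii) *The price of monotonicity is*
$$V^{\rm mon}_\Sigma-V_\Sigma=\exp\big\{-(1+o(1))\,r_\Sigma^2/2\big\}.$$

*Proof.* See Appendix B.5.

The failure persists on the bounded parameter spaces used by Joo (2025).

**Corollary 3.3.** *Fix $\Sigma$ with $\varepsilon>0$ sufficiently small. For all sufficiently large $B$, the problem with $\theta\in[-B,B]^J$ has no monotone MMR rule, and no least-favorable prior with $J$ or fewer points.*

*Proof.* See Appendix B.6.

### 3.3 Discussion

For intuition, take three independent arms, with arms 1 and 2 close and arm 3 far behind. Suppose arm 1 is more precise than arm 2. Under the core prior, arm 1 receives a bonus over arm 2 that grows as arm 3 falls further behind. For a while this is harmless, because a two-arm comparison is easier than a three-arm one. Near radius $r_\Sigma$ the slack runs out, and nature adds a state in which the handicapped arm 2 is best.

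Nature does not add a matching state in which arm 1 is best, since the rule already favors that arm. Just beyond the point where the new state takes over the posterior, the DM is therefore nearly sure that arm 2 is better, even if arm 1 has a large lead. Raising $x_1$ moves the data away from the origin, and can carry them across this frontier.

## 4 Concluding Remarks

With three or more arms, the equal-variance case is isolated among the cases with a monotone MMR rule. Near it, the exact rule sometimes prefers a noisy laggard to a precise leader, while a monotone modification is optimal to all orders in the variance differences. Our results are local. They do not give a numerical value for $\varepsilon_0$, and they leave open whether monotonicity can return, or become expensive, when the variances are far apart.

# Appendix

## A Preliminary Results

The set of rules is weak\* compact, the regret at each $\theta$ is weak\* continuous, and the monotone rules form a closed subset.

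Limits as $\varepsilon\to0$ are taken along a sequence of covariance matrices whose index we suppress. It suffices to prove each assertion along a subsequence of an arbitrary sequence, so we pass to subsequences freely. The letters $c,C$ denote positive constants.

On $H$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm given by the inverse covariance. Write $\hat x=x/\|x\|$ and $Z=X-\theta$. A sequence $\theta$ has *leading set* $S$ and *limit* $\bar\theta$ if $\theta_i-\theta_j\to\bar\theta_i-\bar\theta_j$ for $i,j\in S$, and $\theta_i-\theta_j\to\infty$ for $i\in S$, $j\notin S$. Every sequence has such a subsequence, and $S\ne\mathcal J$ exactly when $\|\theta\|\to\infty$.

**Lemma A.1 (Limiting Regret).** *Let $\varepsilon\to0$, let $\theta$ have leading set $S$ and limit $\bar\theta$, and fix a vector $\bar a$. Suppose that, on an event $\mathcal E$, the rule $\phi$ selects an arm within $C$ of maximizing $X_j$ and within $o_P(1)$ of maximizing $X_j+\bar a_j$. Then $L_\phi\le C(1+\|Z\|)$ on $\mathcal E$, and*
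$$E_\theta[L_\phi;\mathcal E]=E[\bar L;\mathcal E]+o(1),$$
*where $\bar L$ is the loss of the bonus rule on $S$ with means $\bar\theta$ and noise $Z$. Moreover $E\bar L\to G_S(\bar\theta,\bar a)$. If $\|\theta\|\to\infty$, then $\bar L$ is asymptotically independent of $\langle\hat\theta,Z\rangle$.*

*Proof.* An arm within $C$ of the leader has loss at most $C+2\max_k|Z_k|$, which gives uniform integrability. Near ties have small probability, so the two rules agree on $\mathcal E$ outside an event of probability $o(1)$. Finally, for $i,j\in S$, the covariance of $\langle\hat\theta,Z\rangle$ and $Z_i-Z_j$ is $\hat\theta_i-\hat\theta_j\to0$. ∎

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\nu=\varphi/\Phi$ and $g(y)=y+\nu(y)$, so that $\nu'=-\nu g$. Sampford (1953) proves that $0<\nu g<1$ and $\nu''>0$. Hence $g$ is positive, increasing and convex.

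Put $d=J-1$. Then
$$A(\Delta)=d\int\Phi(y-\Delta)\varphi(y)\Phi(y)^{d-1}dy .$$
This is the survival function of a convolution of log-concave densities. It is therefore log-concave, and $\lambda$ is unique.

Write $\mathbb E_\Delta$ for expectation over $y$ with density proportional to $\varphi(y-\Delta)\varphi(y)\Phi(y)^{d-1}$. At $\Delta=\lambda$ we drop the subscript and call the normalizing constant $\mathcal Z$. For a function $f$, let $f_\lambda(y)=f(y-\lambda)$. Define
$$m=1/\nu_\lambda,\qquad\beta=\nu m,\qquad\omega=2+(d-1)\beta,\qquad\psi=1+d\beta-\lambda g .$$
The function $m$ is increasing. Since $\beta'=-\beta(g-g_\lambda)<0$, the functions $\beta,\omega,\psi$ are decreasing.

**Lemma A.2 (Integrals at Equal Variances).**

(i) *$\mathbb Em=\lambda$, $\ \mathbb E[g(m-\lambda)]=\mathbb E\psi\ge0$, $\ \mathbb E[gm]>1$, and $\mathbb E[yg(m-\lambda)]=\mathbb E[y\psi]+\lambda$.*

(ii) *Let $\kappa_1=2+\lambda\mathbb E(y-\lambda)$ and $\kappa_2=-\operatorname{Cov}(\omega,y)/\lambda$. Then $0\le\kappa_2<1\le\kappa_1$ and $\operatorname{Var}y\ge1/J$.*

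(iii) *When $\varepsilon=0$, the regret of ES has a negative definite Hessian on $H$ at each $\lambda\Pi e_k$.*

*Proof.* (i) The equation $\mathbb Em=\lambda$ restates $A(\lambda)+\lambda A'(\lambda)=0$. Integration by parts against $\Phi_\lambda\varphi\Phi^{d-1}$ gives, for $f=1$ and $f=y$,
$$\mathbb E[f\,(1+d\beta-gm)]=-\mathbb E[f'm].\tag{A.1}$$
Since $1+d\beta-gm=\psi-g(m-\lambda)$, the identities follow, as does $\mathbb E[gm]=1+d\,\mathbb E\beta>1$. Also $\mathbb E[g(m-\lambda)]\ge0$, being the covariance of two increasing functions.

(ii) We have $A''(\lambda)=A'(\lambda)\mathbb E(y-\lambda)$, so $AA''\le A'^2$ gives $\kappa_1\ge1$. As $\omega$ decreases, $\kappa_2\ge0$. Since $1+d\beta-gm=\omega-1-ym$, equation (A.1) gives $\kappa_2=1-\operatorname{Cov}(y,ym)/\lambda$. Now
$$m(y)=\int_0^\infty e^{(y-\lambda)v-v^2/2}dv,\qquad ym=m'+\lambda m-1 .$$
So $ym$ is strictly increasing and $\kappa_2<1$. The Fisher information of the density of $y$ is $\mathbb E[2+(d-1)\nu g]\le J$, and the Cramér–Rao inequality gives the variance bound.

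(iii) Let $P_j$ be the selection probabilities. When $k$ is the unique best arm and $l\ne k$,
$$\partial_lR=-P_l-\sum_j\theta_j\,\partial_lP_j.\tag{A.2}$$
At $\theta=\lambda e_k$, integrating over the value $y$ of $X_l$ gives $P_l=\mathcal Z\,\mathbb Em$ and $\partial_lP_k=-\mathcal Z\,\mathbb E1$. Differentiating in the mean of arm $l$ multiplies these integrands by $y$. Differentiating in the mean of a third arm multiplies them by $-\nu$.

Move $\theta$ in a direction $s\in H$ with $s_k=0$, and use $\partial_lP_j=\partial_jP_l$. The coefficients $\theta_j$ in (A.2) and the law of $X$ contribute, respectively,
$$-s_l\mathcal Z\,\mathbb E[gm]\qquad\text{and}\qquad-s_l\mathcal Z\,\mathbb E[g(m-\lambda)].\tag{A.3}$$
The Hessian is therefore negative on these directions. In the direction $e_k$ it equals $(\Delta A)''(\lambda)=\kappa_1A'(\lambda)<0$. The mixed terms vanish by symmetry. ∎

## B Proofs of the Main Results

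### B.1 Proof of Lemma 2.1

**Proof of (i).** Let $P_j(\eta)$ be the ES selection probabilities on $S$ at means $\eta$. With $\eta=\theta+a$,
$$G_S(\theta,a)=\max_k(\eta_k-a_k)-\sum_jP_j(\eta)(\eta_j-a_j).\tag{B.1}$$
This is convex in $a$ for fixed $\eta$, and is bounded in $\eta$. Adding an arm whose mean is below all the others strictly increases the regret.

**A property of maximizers.** Suppose $\theta$ maximizes $G_S(\cdot,a)$, and fix a best arm $k_0$. We claim that every arm $l\ne k_0$ with the largest bonus has the smallest mean.

The point $\theta$ also maximizes the smooth function obtained by replacing $\max_k\theta_k$ with $\theta_{k_0}$. The first-order condition for $j\ne k_0$ is
$$1=\sum_{k\ne j}c_{jk}(\theta_k-\theta_j),\qquad c_{jk}=-\partial_kP_j/P_j>0.\tag{B.2}$$
Here $c_{jk}$ is the mean of $\nu(y-\eta_k)$ under the density proportional to $\nu(y-\eta_j)\prod_{h\in S}\Phi(y-\eta_h)$.

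Suppose a worst arm $j$ has $\theta_j<\theta_l$. Then $\eta_j<\eta_l$, so $\nu(y-\eta_j)/\nu(y-\eta_l)$ decreases in $y$, because $g$ increases. As $\nu$ decreases, $c_{jk}\ge c_{lk}$ for $k\ne j,l$. Each such $k$ therefore contributes at least as much to (B.2) for $j$ as for $l$. The remaining term is positive for $j$ and negative for $l$. This contradiction proves the claim.

**Proof of (ii).** Use induction on the number of arms, starting from $v_1=0$. If $v_{J-1}$ is attained, adding an inferior arm shows that $v_J>v_{J-1}$. By Lemma A.1, the regret of ES has upper limit at most $v_{J-1}$ at infinity, so $v_J$ is attained.

The claim with $a=0$ shows that every maximizer has the form $\Delta\Pi e_k$, and hence $\Delta=\lambda$. ES is the unique Bayes rule for the uniform prior on these points, so it is the unique MMR rule.

**Proof of (iii).** If $k_0$ had the largest bonus, (B.1) would give $G_S(\theta,a)\le G_S(\eta,0)\le v_{|S|}$. So it does not, and the claim applies. ∎

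### B.2 Proof of Lemma 2.2

**Existence.** By Lemma A.1, the regret of ES converges uniformly to its equal-variance counterpart as $\varepsilon\to0$. Together with the Bayes risk of the uniform prior on the points $\lambda\Pi e_k$, this gives $V_\Sigma\to v_J$. For small $\varepsilon$, the upper limit $V'$ of the ES regret at infinity is therefore less than $V_\Sigma$.

On the ball of radius $n$, the game has a saddle point by Sion's (1958) theorem, since its payoff is bilinear and separately continuous on compact convex sets. A weak\* limit of the minimax rules shows that the values increase to $V_\Sigma$ and that an MMR rule exists.

Let $\pi$ be a vague limit of the least-favorable priors, with mass $p\le1$. For every rule $\phi$ that equals ES outside a bounded set,
$$V_\Sigma\le\int R(\theta,\phi)\,d\pi+(1-p)V'.\tag{B.3}$$
Take $\phi$ to be Bayes for $\pi$ on larger and larger balls. The integral tends to the Bayes risk of $\pi$, which is at most $pV_\Sigma$. Hence $p=1$ and $\pi$ is least favorable. Every MMR rule is Bayes for $\pi$, and by continuity its regret is $V_\Sigma$ on the support.

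**Convergence and uniqueness.** Inequality (B.3), with $p=1$, holds for every least-favorable prior. Applied to ES, it shows that $\pi$ concentrates near the points $\lambda\Pi e_k$ as $\varepsilon\to0$. Applied to the other rules, it shows that ES is Bayes for the limit, which forces equal weights.

In particular, $\pi$ is not concentrated on any hyperplane $\theta_i=\theta_j$. The difference of the two posterior means is then a nonzero analytic function, by uniqueness of Laplace transforms. Ties thus form a null set, and the Bayes rule is unique.

Uniqueness also holds among rules that use all of $X$. To see this, lift $\pi$ to the hyperplane $\mathbf 1^\top\Sigma^{-1}\theta=0$, on which $\Pi X$ is sufficient.

**Splitting.** Every weak\* limit of $\delta$ as $\varepsilon\to0$ is MMR at $\varepsilon=0$, and so equals ES. The regret of $\delta$ thus converges locally uniformly to that of ES, and with two derivatives near each $\lambda\Pi e_k$. By Lemmas 2.1(ii) and A.2(iii), its only maximizers in any fixed large ball are eventually one point near each $\lambda\Pi e_k$. ∎

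### B.3 Proof of Proposition 2.3

**Step 1. Smoothness and nondegeneracy.** Let $\mathcal B$ be the Bayes risk of a prior with atoms $\theta^k$ and weights $w_k$ near the equal-variance solution. Let $q(X)$ be the vector of posterior probabilities.

This vector has a logistic-normal density. Extended by zero outside the simplex, that density is smooth jointly in its argument and all the parameters. The posterior mean is an invertible affine image of $q(X)$. It therefore has a smooth bounded density, and the selection probabilities and $\mathcal B$ are smooth.

By the envelope theorem, the derivatives of $\mathcal B$ in $\theta^k$ and $w_k$ are $w_k\nabla R(\theta^k)$ and $R(\theta^k)$, with the Bayes rule held fixed.

At $\varepsilon=0$ we have $\mathcal B\le\sum_kw_kR(\theta^k,\mathrm{ES})$. By Lemma A.2(iii), the Hessian of $\mathcal B$ is negative in every direction that moves an atom. It is also negative in directions that change only the weights, because $\partial R(\theta^k)/\partial\log w_l=\mathcal Z>0$ for $l\ne k$, while a common rescaling of the weights has no effect. The implicit function theorem gives a smooth branch of stationary points.

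The first-order change in $\theta^k_j$ is linear in $(s,F)$ and invariant under permutations fixing $j$ and $k$. This forces the form (2.1). Likewise, the first-order change in the weights is a multiple of $s$.

**Step 2. A trial path.** Put $E=\operatorname{diag}(s)+F$ and replace $(s,F)$ by $t(s,F)$. Treat $\zeta,\gamma,\zeta'$ in (2.1) as free, and optimize the weights. The $t^2$ coefficient $\mathcal Q$ of the Bayes risk is a quadratic, maximized at the true constants. It is strictly concave in $(\zeta,\gamma)$ if $s\ne0$, and in $\zeta'$ if $F\ne0$. Its derivatives are obtained from $\frac{d}{dt}\nabla R(\theta^k)$ at $t=0$.

We evaluate them at $\zeta=\zeta'=1$, where $\theta^k=\lambda((I+tE)e_k+t\gamma s)$ up to a common shift. There $q_k\propto\exp(\lambda x_k+\text{const}_k)$, and the posterior mean is $\lambda(q+tEq+t\gamma s)$.

Write $y=\max_jx_j$ and $\Omega=\sum_he^{\lambda(x_h-y)}$. To first order, the Bayes rule maximizes $x_j+t\xi_j(x)$, where
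$$\xi_j=s_j\Big(\alpha+\frac\gamma\lambda\Omega\Big)\quad\text{if }F=0,\qquad\xi_j=\frac1\lambda\sum_hF_{jh}e^{\lambda(x_h-y)}\quad\text{if }s=0.$$
The scalar $\alpha$ collects the constant terms and is fixed by the optimal weights.

This change of rule moves $P_l$ at rate $\sum_{j\ne l}\int_{lj}(\xi_l-\xi_j)$, where $\int_{lj}$ integrates the density of $X$ over the boundary $x_l=x_j=y$. For $\partial_lP_k$, use the formula for $P_k$ and insert the score $x_l$.

At $\theta=\lambda e_k$ we need the following facts.

- A boundary involving arm $k$ gives $y$ the measure $\mathcal Z\,\mathbb E[\,\cdot\,]$. Any other boundary gives it $\mathcal Z\,\mathbb E[\beta\,\cdot\,]$.
- Given $x_h<y$, an arm $h\ne k$ has $Ex_h=-\nu$, $\ Ee^{\lambda(x_h-y)}=\beta$ and $\operatorname{Cov}(x_h,e^{\lambda(x_h-y)})=-\beta'$.
- Given $x_k<y$, we have $Ee^{\lambda(x_k-y)}=\beta_\lambda>\beta$.

**Step 3. Unequal variances: $\zeta<1$.** Let $F=0$ and $s\ne0$. Fix $k$ and write $s=(Js_k/d)\Pi e_k+s^{(k)}$, where $s^{(k)}\in H$ has $k$-th coordinate zero.

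By linearity and symmetry, $\frac d{dt}\partial_kR(\theta^k)=(Js_k/d)K$ for a scalar $K$. The component of $\frac d{dt}\nabla R(\theta^k)$ orthogonal to $\Pi e_k$ is $\Lambda s^{(k)}$ for a scalar $\Lambda$. Consequently, with positive constants $c_1,c_2$,
$$\partial_\zeta\mathcal Q=c_1K,\qquad\big(\partial_\gamma-\tfrac Jd\partial_\zeta\big)\mathcal Q=c_2\Lambda.\tag{B.4}$$

To find $K$, take $s=\Pi e_k$. If arm $k$ exceeds the others by $\Delta$, the regret is $\Delta A(\Delta)+t\Delta A'(\Delta)\Xi(\Delta)+O(t^2)$, where
$$\Xi(\Delta)=\frac{\Delta}{2J}+\frac12\mathbb E_\Delta(y-\Delta)+\alpha+\frac\gamma\lambda\mathbb E_\Delta\omega .$$
The first term comes from the common variance $1-t/J$, the second from the extra variance of arm $k$, and the rest from $\xi$.

The atom has $\Delta=\lambda(1+t(d/J+\gamma))$. Optimal weights equalize the regrets of the atoms, so $\Xi(\lambda)=0$. Differentiating in $\Delta$ now gives
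$$K=\lambda A'(\lambda)\Big[\kappa_1\frac dJ+(\kappa_1-\kappa_2)\gamma-\frac12\Big(\frac dJ-\operatorname{Var}y\Big)\Big].$$
By Lemma A.2(ii), $K$ is strictly decreasing in $\gamma$. The terms in the bracket not involving $\gamma$ sum to at least $\kappa_1d/J-(d-1)/(2J)\ge\kappa_1/2$. Hence the zero $\gamma_0$ of $K$ satisfies $\gamma_0\le-1/2$.

To find $\Lambda$, take $s_k=0$ and differentiate (A.2). We list the contributions to $\Lambda/\mathcal Z$.

- By (A.3), the displacement $\lambda\gamma s$ of the atom and the constant bonus $\alpha s$ contribute $-\lambda\gamma\,\mathbb E[gm]-(\alpha+\lambda\gamma)\mathbb E\psi$.
- The variances multiply the integrands of $P_l$ and $\partial_lP_k$ by $s_l(yg-1)/2$. They contribute $-\frac12\mathbb E[(yg-1)(m-\lambda)]=-\frac12\mathbb E[y\psi]-\frac\lambda2$.
- The $\Omega$ term moves $P_l$ and $\partial_lP_k$ at the respective rates
$$\tfrac\gamma\lambda s_l\mathcal Z\,\mathbb E[\omega+d\beta(\omega+\beta_\lambda-\beta)]\qquad\text{and}\qquad-\tfrac\gamma\lambda s_l\mathcal Z\,\mathbb E[\omega g+\beta'].$$
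It contributes $-\frac\gamma\lambda\mathbb E[\omega\psi+d\beta(\beta_\lambda-\beta)-\lambda\beta']$.

With $\chi=\alpha+\lambda\gamma+y/2+\gamma\omega/\lambda$, the sum is
$$\frac\Lambda{\mathcal Z}=\lambda\Big(-\gamma\,\mathbb E[gm]-\frac12\Big)-\mathbb E[\chi\psi]-\frac\gamma\lambda\mathbb E\big[d\beta(\beta_\lambda-\beta)-\lambda\beta'\big].$$
At $\gamma=\gamma_0$, the first and last terms are positive. The function $\chi$ is increasing, and $\Xi(\lambda)=0$ gives $\mathbb E\chi=\lambda(\gamma_0+d/(2J))<0$. Since $\psi$ is decreasing with nonnegative mean, $\mathbb E[\chi\psi]\le0$. Thus $\Lambda>0$.

By (B.4), at $(\zeta,\gamma)=(1,\gamma_0)$ we have $\mathcal Q_\zeta=0$, $\mathcal Q_\gamma>0$ and $\mathcal Q_{\zeta\gamma}<0$. The maximizer of the strictly concave quadratic therefore satisfies
$$\zeta-1=\frac{\mathcal Q_{\zeta\gamma}\mathcal Q_\gamma}{\mathcal Q_{\zeta\zeta}\mathcal Q_{\gamma\gamma}-\mathcal Q_{\zeta\gamma}^2}<0 .$$

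**Step 4. Correlations: $\zeta'<1$.** Let $s=0$ and $F\ne0$, so that $J\ge4$. By symmetry, $\frac d{dt}\partial_lR(\theta^k)=\Lambda'F_{kl}$ for a scalar $\Lambda'$, and $\partial_{\zeta'}\mathcal Q$ is a positive multiple of $\Lambda'$. The contributions to $\Lambda'/\mathcal Z$ are as follows.

- By (A.3), the displacement $\lambda Fe_k$ contributes $-\lambda\,\mathbb E[g(2m-\lambda)]$.
- The covariance acts on probabilities by $\sum_{i<j}F_{ij}\partial_i\partial_j$. Because the rows of $F$ sum to zero, on $P_l$ and $\partial_lP_k$ this equals $F_{kl}(\partial_k-\partial_h)(\partial_l-\partial_{h'})$, where $h,h'$ are two further arms. It contributes $\mathbb E[g(1-\beta+\lambda g-\lambda^2)]$.
- The change of rule has no effect on the $kl$ boundary. The other boundaries move $P_l$ at rate $\frac d\lambda F_{kl}\mathcal Z\,\mathbb E[\beta(\beta_\lambda-\beta)]$ and $\partial_lP_k$ at rate $-\frac d\lambda F_{kl}\mathcal Z\,\mathbb E\beta'$. By (A.2), both contributions are negative.

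Using $m(g-g_\lambda)=\lambda m+\beta-1$, the first two contributions sum to
$$-\mathbb E\big[(m-\lambda)\,g\,(g-g_\lambda)\big]-\lambda\,\mathbb E\big[g\,(m-g_\lambda)\big].$$
The first expectation is a covariance of increasing functions, by convexity of $g$. The second is positive because $\nu g<1$. Hence $\Lambda'<0$ at $\zeta'=1$, and the maximizer has $\zeta'<1$. ∎

### B.4 Proof of Theorem 3.1

Let $0<\varepsilon\to0$. Write $p_\theta$ for the Gaussian density on $H$, and put
$$f_0=\int p_\theta\,d\pi^0,\qquad f_1=\int p_\theta\,d\rho,\qquad N(x)=\min_k\|x-\theta^k\|.$$
Then $f_0\asymp e^{-N^2/2}$. Let $\mu$ and $\mu^0$ be the posterior means under $\pi$ and $\pi^0$. Let $q$ and $\delta^0$ be the posterior probabilities and Bayes rule under $\pi^0$.

If $\rho\ne0$, let $\ell$ be the smallest norm on its support, and set
$$r=\min\{N(x):f_1(x)\ge f_0(x)\}.$$
This is finite, since $f_1/f_0\to\infty$ in the direction of a remote support point. Also $r\to\infty$, since $f_1\to0$ locally uniformly. If $\rho=0$, set $\ell=\infty$ and $r=\varepsilon^{-2}$. Step 4 will exclude this case.

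**Step 1. The core governs the rule inside radius $r$.** Let $N(x)<r$, $0<\tau<1$ and $x'=(1-\tau)x$. We have
$$\frac{p_\theta(x')}{p_0(x')}=e^{-\tau\|\theta\|^2/2}\Big(\frac{p_\theta(x)}{p_0(x)}\Big)^{1-\tau},\qquad\frac{f_0(x)}{p_0(x)}\asymp\exp\max_k\langle x,\theta^k\rangle .$$
Jensen's inequality and $f_1(x)<f_0(x)$ therefore give
$$\int(1+\|\theta\|^2)p_\theta(x')\,d\rho\le Cf_0(x')\sup_{u\ge\ell}(1+u^2)e^{-\tau u^2/2}.\tag{B.5}$$

Take $\tau=6\log\ell/\ell^2$, or $\tau=0$ if $\rho=0$, and let $\mathcal C=(1-\tau)\{N<r\}$. This set contains a ball of radius $(1-o(1))r$. On $\mathcal C$, the function $\mu-\mu^0$ is uniformly $o(1)$. So is its Jacobian, which is given by the difference of the posterior covariances.

Define $T:H\to H$ by $Tx=\Pi(\langle x,\theta^k\rangle)_k$, so that $T\to\lambda I$. Since $\mu^0=\lambda\Pi q+o(1)$, the rule $\delta^0$ always selects an arm within $o(1)$ of maximizing $(Tx)_k$. On $\mathcal C$, so does $\delta$.

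**Step 2. The bonus is bounded.** Fix $\xi\in H$ whose largest coordinates are exactly $i$ and $j$. Let $\theta=T^{-1}(cr\xi)$, with $c$ small enough that $\|\theta\|\le r/2$. By Step 1, $\delta$ selects each of $i$ and $j$ with probability tending to $1/2$. Its regret is bounded, so
$$(T^{-1}\xi)_i-(T^{-1}\xi)_j=O(1/r).$$

Such $\xi$ span $\{\xi\in H:\xi_i=\xi_j\}$. Hence $T^{-1}\Pi e_k=c_k\Pi e_k+O(1/r)$ for scalars $c_k$. Summing over $k$ shows that the $c_k$ agree up to $O(1/r)$.

With $\lambda'=\operatorname{tr}T/d$, we can thus write $T=\lambda'(I+a)$, where $a$ is a linear map of norm $O(1/r)$. On $\mathcal C$, the rule $\delta$ selects an arm within $o(1)$ of maximizing $x_j+a_j(x)$, and so within $C$ of the leader.

**Step 3. Remote support lies near or beyond radius $r$.** Suppose $\|x\|\to\infty$, $\limsup\|x\|/r\le1$, $x$ has leading set $S$, and $a(x)\to\bar a$. We claim that
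$$U_S(\bar a)\le v_J,\quad\text{with strict inequality if }\limsup\|x\|/r<1.\tag{B.6}$$

Fix $h>0$ with $\limsup h\|x\|/r<1$, and fix any $\bar\theta$. Choose $\theta=hx+O(1)$ with leading set $S$ and limit $\bar\theta$. Then $P_\theta(\mathcal C)\to1$, and Lemma A.1 gives $G_S(\bar\theta,h\bar a)\le v_J$. So $U_S(h\bar a)\le v_J$.

Letting $h\uparrow1$ proves the first assertion. For the second, take $h>1$ and use convexity together with $U_S(0)\le v_{J-1}<v_J$.

Remote support points with $\limsup\|\theta\|/r<1$ would have limiting regret below $v_J$. This follows from Lemma A.1 and (B.6), since the complement of $\mathcal C$ contributes $O(re^{-cr^2})$. But their regret is $V_\Sigma\to v_J$. Therefore $\ell\ge(1-o(1))r$.

**Step 4. The remote part is not zero.** Taking $\tau=1/2$ in (B.5) now gives $\|\mu-\mu^0\|\le e^{-cr^2}$ on $\{\|x\|\le r/3\}$. Since $\mu^0(X)$ has a bounded density, $P_{\theta^k}(\delta\ne\delta^0)\le e^{-cr^2}$.

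The regret of $\delta$ has zero gradient and the same value at all the $\theta^k$. The gradient of $\mathcal B$ at the normalized core is therefore $O(e^{-cr^2})$. By nondegeneracy, the core is within $O(e^{-cr^2})$ of the stationary prior in Proposition 2.3. Substituting (2.1) into $T$ gives
$$a=\Pi a_\Sigma+O(\varepsilon^2+e^{-cr^2}).$$
Because $\zeta,\zeta'\ne1$, the map $\Pi a_\Sigma$ has norm of order $\varepsilon$. Step 2 then yields
$$\varepsilon\le C/r,\qquad a(x)=\Pi a_\Sigma(x)+o(1)\quad\text{for }\|x\|=O(r).\tag{B.7}$$
This excludes $r=\varepsilon^{-2}$, so $\rho\ne0$.

**Step 5. Coordinates at the frontier.** Put
$$\eta=\frac{(J+5)\log r}{r},\qquad\mathcal O=\{N>r-\eta\},\qquad D(\theta)=r+\eta-N(\theta).$$
By Step 3, $\mathcal O^c\subset\mathcal C$, and the *depth* $D$ is at most $o(r)$ on the support of $\rho$.

For $\theta$ in that support, write $X=\theta+u\hat\theta+z$ with $\langle z,\theta\rangle=0$. Then $u$ and $z$ are independent standard Gaussians. Note that $N(x)=\|x\|-\max_k\langle\hat x,\theta^k\rangle+O(1/\|x\|)$. On the event $u\ge-\|\theta\|/2$ we obtain
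$$|N(X)-N(\theta)-u|\le\frac{C(1+\|z\|^2)}r,\qquad\|\theta\|\,\|\hat X-\hat\theta\|\le4\|z\|.\tag{B.8}$$
On the same event, an arm within $C$ of the leader has loss at most $C(1+\|z\|)$. The complementary event contributes at most $e^{-cr^2}$ to the expectations below. This is negligible against $\varphi(D_+)/r$, where $D_+=\max(D,0)$.

Let $Q=\int\varphi(D)\,d\rho$, and let $x_0$ attain the minimum defining $r$. Since $N$ is 1-Lipschitz and $e^{D\eta}\le r^{o(1)}$,
$$ce^{-r^2/2}\le f_1(x_0)\le C\int\varphi(D-\eta)\,d\rho\le r^{o(1)}Q .$$
Under the core, $N(X)\le\|Z\|$. For every fixed $C_1$ it follows that
$$P_{\pi^0}(N\ge r+\eta-C_1/r)=O(r^{-8}e^{-r^2/2})=o(Q/r).\tag{B.9}$$

**Step 6. Deep support points are worst cases of bonus rules.** Suppose remote support points $\theta$ have $D\to\infty$, leading set $S$, limit $\bar\theta$, and $a(\theta)\to\bar a$. We claim that
$$G_S(\bar\theta,\bar a)=U_S(\bar a)=v_J.\tag{B.10}$$

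Let $\theta'=\theta+(D/2)\hat\theta$. Every arm has at least as large a loss under $\theta'$ as under $\theta$. On $\{u>D/2\}$ we have $p_\theta/p_{\theta'}\le e^{-D^2/8}$. Hence
$$E_\theta[L_\delta;u>D/2]\le e^{-D^2/8}V_\Sigma\to0 .$$
By (B.8), the event $\{X\in\mathcal O,\ u\le D/2\}$ has probability at most $e^{-cr}$, and the loss is $O(r)$. Thus $E_\theta[L_\delta;\mathcal O]\to0$. Lemma A.1 on $\mathcal O^c$, together with (B.6), gives (B.10).

**Step 7. Shallow support points carry little mass.** We show that
$$\rho(D\le D_0)=o(Q)\quad\text{for every fixed }D_0.\tag{B.11}$$

Let $\tilde\delta$ equal $\delta^0$ where $N\le r+\eta$, and ES elsewhere. It always selects an arm within $C$ of the leader.

At each $x$, the rule $\delta$ minimizes the sum of the core and remote posterior losses, while $\delta^0$ minimizes the core loss. So $\delta$ has no larger remote loss than $\delta^0$. Where $N>r+\eta$, we compare $\delta$ with ES and use the fact that losses under the core are bounded. With (B.9), this gives
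$$\int E_\theta[L_\delta-L_{\tilde\delta};\mathcal O]\,d\rho\le o(Q).\tag{B.12}$$

Fix $D_1>\max(D_0,1)$. Uniformly over support points with $D\le D_1$,
$$E_\theta[L_\delta;\mathcal O^c]\le v_J\Phi(D)+o(1),\qquad E_\theta[L_{\tilde\delta};\mathcal O]\le v_{J-1}\Phi(-D)+o(1).$$
To verify this, pass to a subsequence on which $D$ converges, possibly to $-\infty$, and $\theta$ has a leading set. By (B.8), both $\mathcal O$ and $\{N>r+\eta\}$ differ from $\{u>D\}$ by events of probability $o(1)$. Lemma A.1, with its independence statement, gives the second bound. It gives the first by (B.6) if $D$ stays bounded, and by uniform integrability if $D\to-\infty$.

The total regret of $\delta$ at these points is $v_J+o(1)$. The integrand in (B.12) is therefore eventually at least $\frac12(v_J-v_{J-1})\Phi(-D)$ on $\{D\le D_1\}$.

For $D>D_1$, put $\sigma=2\eta+C(1+\|z\|^2)/r$. By (B.8), the event $\mathcal O$ requires $u\ge D-\sigma$. Given $z$, this has probability at most $\varphi(D)(1/D+\sigma e^{D\sigma})$. Since $D=o(r)$, integrating over $z$ gives
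$$E_\theta[L_{\tilde\delta};\mathcal O]\le C\varphi(D)\big(1/D_1+r^{-1+o(1)}\big),$$
with $C$ independent of $D_1$.

Substituting both bounds into (B.12),
$$\tfrac12(v_J-v_{J-1})\,\Phi(-D_0)\,\rho(D\le D_0)\le CQ/D_1+o(Q).$$
As $D_1$ is arbitrary, (B.11) follows. Choose $D_*\to\infty$ so slowly that $\rho(D\le D_*)=o(Q)$. Call a remote support point *deep* if $D>D_*$.

**Step 8. A data point whose posterior is deep.** For a large fixed $C_1$, let
$$\mathcal A=\{|N-r-\eta|\le C_1/r\},\qquad Y=\|\theta\|\big(\|\hat\theta-\hat X\|+1/r\big).$$
For remote support points,
$$P_\theta(\mathcal A)\ge\frac{c\varphi(D)}r\quad(D\ge0),\qquad E_\theta\big[e^{Y^2/200};\mathcal A\big]\le\frac{C\varphi(D_+)}r.\tag{B.13}$$
For the first bound, restrict to $\|z\|\le1$ and $|u-D|\le1/r$, and use (B.8).

For the second, consider $\mathcal A\cap\{u\ge-\|\theta\|/2\}$. There (B.8) gives $Y\le3+4\|z\|$ and confines $u$ to within $C(1+\|z\|^2)/r$ of $D$. On that interval, the density of $u$ is at most $\varphi(D_+)e^{o(1)(1+\|z\|^2)}$. Now integrate over $z$. On $\{u<-\|\theta\|/2\}$ we have $Y\le6|u|$, so that event contributes at most $e^{-cr^2}$.

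Draw $\theta$ from $\pi$ and condition on $X\in\mathcal A$. By (B.11) and (B.13), this event has probability at least $cQ/r$. Using also (B.9), $\theta$ is deep with conditional probability $1-o(1)$, and the conditional mean of $e^{Y^2/200}$ is bounded. Markov's inequality yields a point $x^*\in\mathcal A$ with
$$P(\theta\text{ is deep}\mid x^*)\to1,\qquad E\big[e^{Y^2/200}\mid x^*\big]\le C.\tag{B.14}$$
From now on $Y$ is evaluated at $X=x^*$.

**Step 9. The reversal.** Let $x^*$ have leading set $S$, and let $a(x^*)\to\bar a$. Choose $i\in S$ with the largest $\bar a_i$. Fix $b$ so large that arm $i$ leads by $M+t+2$ at $x^*+b\Pi e_i$. Let $v$ be the component of $b\Pi e_i$ orthogonal to $x^*$ for $\langle\cdot,\cdot\rangle$. Let $\mathcal W$ be the open ball of radius $1/r$ about $x^*+v$. Throughout $\mathcal W$, arm $i$ eventually leads by more than $M+t+1$.

*Arm $i$ is rejected on $\mathcal W$.* For $x\in\mathcal W$, the posterior is the posterior at $x^*$ reweighted by $e^{\langle x-x^*,\theta\rangle}$. Since $\langle v,x^*\rangle=0$, the exponent is at most $CY$ in absolute value. By (B.14), uniformly on $\mathcal W$, the posterior gives deep points probability $1-o(1)$ and gives $Y$ a bounded second moment. Also $|\theta_j-\theta_k|\le CY$ for $j,k\in S$.

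Any sequence of deep points with $Y$ bounded satisfies $\theta=(1+o(1))x^*+O(1)$. Along subsequences it has leading set $S$ and limiting bonus $\bar a$, so (B.10) applies. In particular,
$$U_S(\bar a)=v_J.\tag{B.15}$$
By Lemma 2.1(iii), each arm $i'$ with the largest bonus in $S$ is, in the limit, a worst arm of $S$. Its gap to the best arm is at least the regret $v_J$. It therefore lies at least $v_J/J$ below the average over $S$.

Truncating $Y$ and using uniform integrability, we conclude that
$$\max_j\mu_j(x)-\mu_{i'}(x)\ge v_J/J-o(1)\qquad(x\in\mathcal W).\tag{B.16}$$
Thus $\delta$ does not select $i$ on $\mathcal W$.

*Arm $i$ is selected on $\mathcal W^-=\mathcal W-t\Pi e_i$.* The coordinate $\hat x^*_i$ is within $o(1)$ of the largest coordinate of a unit vector in $H$. Hence $\langle\hat x^*,\Pi e_i\rangle\ge c$. It follows that $N\le r-ct+o(1)$ on $\mathcal W^-$, so $\mathcal W^-\subset\mathcal C$.

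On $\mathcal W^-$, arm $i$ leads by more than $M+1$. It has the largest bonus in $S$ up to $o(1)$, and its lead over arms outside $S$ diverges. So $q_i/q_j\ge e^{\lambda M}$ for $j\ne i$, and Step 1 gives
$$\mu_i(x)-\max_{j\ne i}\mu_j(x)\ge c\qquad(x\in\mathcal W^-).\tag{B.17}$$
This proves (i)–(iii), with the open set $\{x:\Pi x\in\mathcal W^-\}$.

*The replacement is noisier.* For $j\notin S$,
$$\theta_i-\theta_j\ge\frac{\|\theta\|}{\|x^*\|}(x_i^*-x_j^*)-CY,$$
and the posterior mean of the right side diverges on $\mathcal W$. The arm $j$ selected at any point of $\mathcal W$ thus belongs to $S$, and (B.16) shows that $\bar a_j<\bar a_i$. For independent arms, (B.7) gives
$$\bar a_j-\bar a_i=-(1-\zeta)(s_j-s_i)\,x_i^*+o(1).$$
Since $\zeta<1$ and $x_i^*>0$, we have $s_j>s_i$. This proves (iv). ∎

### B.5 Proof of Theorem 3.2

We keep the notation of Appendix B.4.

**Step 1. The radius.** By (B.15), $\bar a\ne0$. With (B.7), this gives $r\asymp1/\varepsilon$.

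Fix $b>0$. Move $x^*$ by a bounded amount so that the arms in $S$ tie for first place, and multiply the result by $1+b$. Convexity, (B.15) and $U_S(0)<v_J$ give $U_S((1+b)\bar a)>v_J$. Hence $r_\Sigma\le(1+b+o(1))r$.

Conversely, suppose that points $x$ with $|x|\le(1-b)r$ satisfy the inequality defining $r_\Sigma$. Since $S(x)\ne\mathcal J$, their bonuses cannot tend to zero, so $|x|\to\infty$. Their leading set contains $S(x)$. Lemma 2.1(i) and (B.7) then contradict the strict inequality in (B.6). Therefore $r_\Sigma/r\to1$, which proves (i).

**Step 2. The lower bound on the price.** For any rule $\phi$ on $H$,
$$\sup_\theta R(\theta,\phi)-V_\Sigma\ge\int\Big(\max_j\mu_j-\sum_j\phi_j\mu_j\Big)(f_0+f_1)\,dx .$$
On $\mathcal W\cup\mathcal W^-$ we have $f_0\ge ce^{-(r+C)^2/2}$. By (B.16) and (B.17), the right side is at least
$$ce^{-(r+C)^2/2}\int_{\mathcal W}\big[\phi_i(x)+1-\phi_i(x-t\Pi e_i)\big]dx .$$
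If $\phi$ is monotone, the integrand is at least 1 almost everywhere. The volume of $\mathcal W$ is of order $r^{-d}$. Hence $V_\Sigma^{\rm mon}-V_\Sigma\ge e^{-(1+o(1))r^2/2}$.

**Step 3. A monotone rule.** Fix $b\in(0,1/2)$. Let $\kappa:H\to[0,1]$ be smooth with gradient $O(1/r)$, equal to 1 for $\|x\|\le(1-2b)r$ and to 0 for $\|x\|\ge(1-b)r$. Define probabilities and scores by
$$\tilde q_k(x)\propto w_k\exp\Big\{\lambda'\big(x_k+\kappa(x)a_k(x)\big)-\tfrac12\|\theta^k\|^2\Big\},\qquad h=\sum_k\tilde q_k\theta^k+\kappa\,(\mu-\mu^0).$$
Let $\phi$ select an arm maximizing $h_j$. Where $\kappa=1$ we have $h=\mu$, so we may take $\phi=\delta$ there.

The map $\kappa a$ has derivative $O(1/r)$. Together with Step 1 of Appendix B.4, this gives, uniformly in $x$,
$$\frac{\partial(h_i-h_j)}{\partial x_i}=\lambda^2\tilde q_i(1-\tilde q_i+\tilde q_j)+o(1).$$
If $i$ and $j$ tie for the largest score, then $\tilde q_i,\tilde q_j\ge1/J-o(1)$, and this derivative is positive. An arm with the largest score therefore cannot be caught as its own estimate rises. So $\phi$ is monotone, which proves (ii).

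**Step 4. Its regret.** Along any sequence $\|\theta\|\to\infty$, Lemma A.1 applies to $\phi$ with bonus $\lim\kappa(\theta)a(\theta)$. This limit is either zero or equal to $\lim a(x)$ for the divergent sequence $x=\kappa(\theta)\theta$. That sequence has the same leading set as $\theta$ and has norm at most $(1-b)r$. By Lemma 2.1(ii) in the first case and (B.6) in the second, the limiting regret is less than $v_J$.

The parameters at which $\phi$ has regret at least $V_\Sigma$ thus stay in a bounded set. On that set,
$$R(\theta,\phi)-R(\theta,\delta)\le CP_\theta\big(\|X\|>(1-2b)r\big)\le\exp\big\{-(1-2b-o(1))^2r^2/2\big\}.$$
Letting $b\downarrow0$ and combining with Steps 1 and 2 proves (iii). ∎

### B.6 Proof of Corollary 3.3

Suppose monotone MMR rules existed along a sequence $B\to\infty$. Each has regret at most $V_\Sigma$ on its cube. A weak\* limit would be monotone and have regret at most $V_\Sigma$ everywhere, contradicting Theorem 3.2(iii).

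Next suppose least-favorable priors with at most $J$ points existed along such a sequence. By weak\* compactness, the values on the cubes tend to $V_\Sigma$. Observing only $\Pi X$ cannot lower the Bayes risk, so the projections of these priors onto $H$ also have Bayes risks tending to $V_\Sigma$.

The argument around (B.3) then gives a least-favorable prior on $H$ with at most $J$ points. This is impossible, because every such prior has $J$ core atoms and a nonzero remote part, by Step 4 of Appendix B.4. ∎
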